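# A short proof of the strength of the $\mathrm N_j(K,K)$ relaxation for the stable set problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Giandomenico, Rossi and Smriglio associated with each vertex $j$ of a graph a lift-and-project relaxation $\mathrm N_j(K,K)$ of the stable set polytope. It satisfies the clique inequalities, provided $j$ has a non-neighbor. It also satisfies the inequalities of all induced antiwebs through $j$, and of the induced $(p,q)$-webs through $j$ with $p \bmod q\le\lfloor p/q\rfloor$. Moreover, its valid inequalities are preserved by lifting on a stable set. We give a short, self-contained proof of these results, based on a description of the relaxation by two cones of affine functions. Webs and antiwebs are handled by one covering argument, and lifting by a substitution of variables.

**Keywords** Stable set problem · Lift-and-project · Web and antiweb inequalities · Sequential lifting

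**Mathematics Subject Classification** 90C10 · 90C57

## 1 Introduction

Let $G=(V,E)$ be a finite simple graph. A set of pairwise non-adjacent vertices is *stable*, and the *stable set polytope* is the convex hull of the incidence vectors of such sets. Writing $x(W)=\sum_{i\in W}x_i$, every clique $C$ gives the valid *clique inequality* $x(C)\le1$. Together with $x\ge0$, these inequalities define the polytope $K=\mathrm{QSTAB}(G)$. Further valid inequalities come from odd holes, from odd antiholes and, more generally, from the webs and antiwebs of Trotter [9].

The $\mathrm M(K,K)$ operator of Lovász and Schrijver [8] strengthens $K$ by multiplying its inequalities in pairs and linearizing. Giandomenico, Letchford, Rossi and Smriglio [6] proved that the resulting relaxation implies all web and antiweb inequalities, along with lifted versions of them. Giandomenico, Rossi and Smriglio [7] then kept only some of the products, selected by a vertex $j$. Their main theoretical result [7, Theorems 1–4 and Corollary 1] is that the projections $\mathrm N_j(K,K)$ of these smaller systems retain most of that strength.

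The proof in [7], the only one we know, is by explicit certificates. For antiwebs, and again for webs, a list of products is summed and the quadratic variables are shown to cancel. For lifting, an arbitrary certificate is modified case by case and its coefficients are recomputed.

We prove the same four theorems, under the same numbers, without these computations. The relaxation asks that a linear functional be non-negative on the products of two cones (Lemma 1). The clique inequalities follow because both cones contain the constant $1$. This needs $j$ to have a non-neighbor, a necessary hypothesis that is left implicit in [7]. The antiweb inequalities, and the web inequalities with $p\bmod q\le\lfloor p/q\rfloor$, follow from one lemma on circulant graphs. The lifting theorem follows because a substitution of variables respects both cones.

Several ingredients are borrowed. Products of two different cones, and proofs of validity by deleting and contracting a vertex, go back to [8]. Disjunctions on a whole clique were used by Balas, Ceria, Cornuéjols and Pataki [2]; see also [5]. Bianchi, Escalante and Montelar [3] studied webs and antiwebs, with the two names interchanged, through repeated disjunctions on vertices. Treating a lifted point as a functional and composing it with a substitution is standard for the Sherali–Adams hierarchy [1,4]. Finally, our clique covers are modelled on the cliques in the certificates of [7]. The contribution here is the description of $\mathrm N_j(K,K)$ that makes these ideas apply although many products are missing. No result of the cited papers is used in the proofs.

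Section 2 describes the relaxation and treats cliques. Section 3 treats antiwebs, webs and lifting, and Sect. 4 contains closing remarks.

## 2 The $\mathrm N_j(K,K)$ relaxation

Let $V(i)$ be the set of neighbors of $i$, and let $V(S)=\bigcup_{i\in S}V(i)$. Fix $j\in V$ and put $\bar V(j)=V\setminus(\{j\}\cup V(j))$. The maximal cliques containing $j$ form the family $\Omega(j)$, and the other maximal cliques form $\bar\Omega(j)$.

The system $\mathrm M_j(K,K)$ of [7] has a variable $x_i\ge0$ for each vertex and a variable $x_{ik}\ge0$ for each unordered pair of distinct vertices, with $x_{ik}=0$ on edges. Its other constraints are

$$x(C\cup C')-\sum_{i\in C\setminus C',\ k\in C'\setminus C}x_{ik}\le1\qquad(C\in\Omega(j),\ C'\in\bar\Omega(j)),\tag{1}$$

$$\sum_{k\in C\setminus\{i\}}x_{ik}\le x_i\qquad(C\in\bar\Omega(j),\ i\in\{j\}\cup V(j)),\tag{2}$$

$$\sum_{k\in C\setminus\{i\}}x_{ik}\le x_i\qquad(C\in\Omega(j),\ i\in\bar V(j)\cup V(\bar V(j))).\tag{3}$$

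Its projection onto the variables $x_i$ is $\mathrm N_j(K,K)$.

Take an indeterminate $z_i$ for each vertex. The *factors* of a clique $C$, maximal or not, are the affine functions

$$s_C=1-z(C)\qquad\text{and}\qquad z_i\quad(i\in C).$$

They sum to $1$. If $C$ is contained in a clique $D$, then each factor of $C$ is a sum of factors of $D$, because

$$s_C=s_D+z(D\setminus C).\tag{4}$$

Call a clique *near* if it contains $j$, and *far* if it meets $\bar V(j)$. Let $\mathcal A$ be the convex cone generated by the factors of near cliques, and $\mathcal B$ the convex cone generated by the factors of far cliques.

**Lemma 1** *A vector $x$ belongs to $\mathrm N_j(K,K)$ if and only if $x_i=L(z_i)$ for all $i$, where $L$ is a linear functional on the polynomials of degree at most two such that*

$$L(1)=1,\qquad L(z_i^2)=L(z_i),\qquad L(z_iz_k)\ge0\ \text{ with equality on edges}\qquad(i,k\in V),\tag{5}$$

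$$L(fg)\ge0\qquad(f\in\mathcal A,\ g\in\mathcal B).\tag{6}$$

*Proof* Setting $x_i=L(z_i)$ and $x_{ik}=L(z_iz_k)$ identifies the functionals satisfying (5) with the non-negative lifted vectors that vanish on edges. By (4), maximal cliques suffice to generate both cones. The maximal near cliques form $\Omega(j)$ and have union $\{j\}\cup V(j)$. The maximal far cliques form $\bar\Omega(j)$ and have union $\bar V(j)\cup V(\bar V(j))$.

It remains to read (6) on pairs of generators. The products $s_Cs_{C'}$ give (1). The products $z_is_C$ give (2) and (3); when $i\in C$, both the product condition and the constraint hold automatically. The products $z_iz_k$ give nothing beyond (5). □

**Theorem 1** *If $j$ has a non-neighbor, then $\mathrm N_j(K,K)\subseteq\mathrm{QSTAB}(G)$.*

*Proof* There exist a near clique and a far clique, so $1\in\mathcal A\cap\mathcal B$. Every maximal clique $C$ is near or far, so $1-x(C)=L(1\cdot s_C)\ge0$ by (6). □

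*Remark* The hypothesis cannot be dropped: if $j$ is adjacent to every other vertex, then (1)–(3) are empty. Also, we exclude $j$ from $\bar V(j)$, in agreement with the description of the discarded products in [7]. Including it would extend (3) to all $i\in V$. That variant amounts to adding every $z_i$ to $\mathcal B$, and all our proofs apply to it as well.

## 3 On the strength of the closure $\bigcap_{j\in V}\mathrm N_j(K,K)$

Let $q\ge2$ and $p\ge2q$ be integers, and write $p=\omega q+r$ with $0\le r<q$. The *web* $W(p,q)$ has vertex set $\mathbb Z_p$, two vertices being adjacent when their cyclic distance is at least $q$. The *antiweb* $AW(p,q)$ is its complement. For an induced copy in $G$, the *web inequality* is $x(\mathbb Z_p)\le q$ and the *antiweb inequality* is $x(\mathbb Z_p)\le\omega$.

Both graphs are *circulant*, that is, all translations of $\mathbb Z_p$ are automorphisms. If a copy contains $j$, we may therefore label it so that $j=0$.

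**Lemma 2** *Let $H$ be an induced circulant subgraph of $G$ on $\mathbb Z_p$, with $j=0$, and let $U$ be the set of non-neighbors of $0$ in $H$. Suppose that, for a positive integer $\beta$,*

(a) *$U$ can be partitioned into $\beta-1$ non-empty cliques;*

(b) *there are a clique $Q\ni0$ of $H$ and shifts $t_1,\dots,t_\beta\in U$, not necessarily distinct, such that the sets $Q+t_h$ cover $\mathbb Z_p\setminus Q$.*

*Then $\mathrm N_j(K,K)$ satisfies $x(\mathbb Z_p)\le\beta$.*

*Proof* Take $L$ as in Lemma 1 and put $f=\beta-z(\mathbb Z_p)$. The factors of $Q$ lie in $\mathcal A$ and sum to $1$, so

$$\beta-x(\mathbb Z_p)=L(s_Qf)+\sum_{i\in Q}L(z_if).$$

We show that every term is non-negative.

By (5), $L(s_Qz_i)=0$ for $i\in Q$. In the first term we may thus replace $f$ by $\beta-z(\mathbb Z_p\setminus Q)$. By (b), this function is $\sum_hs_{Q+t_h}$ plus a non-negative combination of variables of the cliques $Q+t_h$. These cliques are far, as $t_h\in Q+t_h$. Hence the function lies in $\mathcal B$, and (6) applies.

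Now let $i\in Q$. Its non-neighbors in $H$ form the set $U+i$, which by (a) splits into $\beta-1$ non-empty cliques $D$. By (5),

$$L(z_if)=L\big(z_i\,(\beta-1-z(U+i))\big)=\sum_DL(z_is_D).$$

If $D$ is far, then $L(z_is_D)\ge0$ by (6). Otherwise $D\cup\{j\}$ is a near clique, so $s_D\in\mathcal A$ by (4). In this case $U+i\ne U$, and since these sets have equal size, some $u\in U$ lies outside $U+i$. Then $\{i,u\}$ is a far clique, so $z_i\in\mathcal B$, and (6) applies again. □

**Theorem 2** *The inequality of every induced antiweb containing $j$ is valid for $\mathrm N_j(K,K)$.*

*Proof* Apply Lemma 2 with $\beta=\omega$. The interval $U=\{q,\dots,p-q\}$ has $(\omega-2)q+r+1$ vertices, so it splits into $\omega-1$ non-empty intervals of at most $q$ vertices. These are cliques, which gives (a).

For (b), take $Q=\{0,\dots,q-1\}$ and the shifts $q,2q,\dots,(\omega-1)q,\,-q$. The first $\omega-1$ translates cover $q,\dots,\omega q-1$, and the last one covers the remaining $r$ vertices. □

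**Theorem 3** *The inequality of every induced web containing $j$ and having $r\le\omega$ is valid for $\mathrm N_j(K,K)$.*

*Proof* Apply Lemma 2 with $\beta=q$. The set $U=\{\pm1,\dots,\pm(q-1)\}$ splits into the edges $\{h,h-q\}$, $1\le h\le q-1$, which gives (a).

Since $p=r(q+1)+(\omega-r)q$ and $r\le\omega$, there is a set $Q\ni0$ whose cyclically consecutive elements are $q$ or $q+1$ steps apart. It is a clique. Every other vertex lies at most $q-1$ steps after an element of $Q$, or one step before an element of $Q$. So (b) holds with the shifts $1,2,\dots,q-1,\,-1$. □

Odd holes and odd antiholes are the antiwebs $AW(2k+1,2)$ and $AW(2k+1,k)$, $k\ge2$. Theorems 1–3 therefore give the following.

**Corollary 1** *If $G$ is not complete, then $\bigcap_{j\in V}\mathrm N_j(K,K)$ satisfies all clique inequalities, the inequalities of all induced antiwebs (including odd holes and odd antiholes), and those of all induced webs with $r\le\omega$.*

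### 3.1 Sequential lifting

Let $S$ be a stable set of $G$. Form $\tilde G$ by adding a vertex $w$ whose neighbors include $S\cup V(S)$. *Lifting on $S$* [6] turns an inequality $a^Tx\le b$ into

$$a^Tx+a(S)\,x_w\le b.\tag{7}$$

A tilde marks the objects associated with $\tilde G$.

**Theorem 4** *Let $j\in V$. If $a^Tx\le b$ is valid for $\mathrm N_j(K,K)$, then (7) is valid for $\mathrm N_j(\tilde K,\tilde K)$.*

*Proof* Let $\tilde x\in\mathrm N_j(\tilde K,\tilde K)$, with functional $\tilde L$. Let $\varphi$ be the substitution that replaces $z_i$ by $z_i+z_w$ for every $i\in S$. We claim that $L=\tilde L\circ\varphi$ satisfies (5) and (6).

Clearly $L(1)=1$ and $L(z_iz_k)\ge0$. The identity $L(z_i^2)=L(z_i)$ holds because $w$ is adjacent to every vertex of $S$. An edge monomial $z_iz_k$ is either unchanged or has exactly one index, say $i$, in $S$. In the latter case it becomes $z_iz_k+z_wz_k$, a sum of edge monomials of $\tilde G$. This proves (5).

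A clique $C$ of $G$ that misses $S$ has its factors fixed by $\varphi$. If $C$ meets $S$, it does so in one vertex. Then $C\cup\{w\}$ is a clique, $\varphi(s_C)=s_{C\cup\{w\}}$, and each $\varphi(z_i)$, $i\in C$, is a sum of factors of $C\cup\{w\}$. Enlarging a near or far clique keeps it near or far, respectively. Thus $\varphi(\mathcal A)\subseteq\tilde{\mathcal A}$ and $\varphi(\mathcal B)\subseteq\tilde{\mathcal B}$. Since $\varphi(fg)=\varphi(f)\varphi(g)$, this proves (6).

By Lemma 1, the vector $(L(z_i))_{i\in V}$ belongs to $\mathrm N_j(K,K)$. Hence

$$b\ \ge\ \sum_{i\in V}a_iL(z_i)=\sum_{i\in V}a_i\tilde x_i+a(S)\,\tilde x_w.\qquad\square$$

The theorem can be iterated. Its conclusion also persists in any graph containing $\tilde G$ as an induced subgraph, because (5) and (6) are preserved when a functional is restricted to an induced subgraph containing $j$. This yields the sequentially lifted versions of the inequalities in Corollary 1.

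## 4 Conclusions

The products retained in $\mathrm M_j(K,K)$ are those of a factor of a near clique with a factor of a far clique. With this description, the four theorems of [7] reduce to one disjunction on a clique and one substitution. The condition $r\le\omega$ enters only once, to cut $\mathbb Z_p$ into arcs of lengths $q$ and $q+1$. As in [7], it is only a sufficient condition, and we do not determine which other web inequalities are implied.
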